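\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Almost global convergence of Schulz iterations with variable coefficients and symmetric initial residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iteration
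$$X_{k+1}=X_kP_k(AX_k),\qquad F_k=I-AX_k,$$
for inverting a real $n\times n$ matrix $A$, where all $d\geqslant2$ coefficients of the polynomial $P_k$ are chosen to minimize $\|F_{k+1}\|_F$. For $d=2$ this is the \textbf{SSHP2} method of Kostadinov, Krsti\'c, Rajkovi\'c and Petkovi\'c. They proved convergence under hypotheses on the whole sequence of iterates, and asked whether convergence is almost global when $F_0$ is symmetric. We prove that it is, in exact arithmetic, for every invertible $A$ and every $d$. Among the matrices $X_0$ with symmetric $F_0$, those for which the method fails form a closed set of Hausdorff codimension exactly one. We also give a necessary and sufficient condition for convergence when $F_0$ is symmetric, and show that the choice $X_0=\alpha A^T$, $\alpha\ne0$, yields the Moore--Penrose inverse of almost every rectangular matrix. Symmetry cannot be dropped: for $n\geqslant3$, \textbf{SSHP2} fails on an open set of initial approximations.
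\end{abstract}

\section{Introduction and preliminaries}

Iterative matrix inversion is attractive because it needs only matrix products. Its classical drawback is that the initial approximation must already be good in the spectral sense. This paper shows that, when the initial residual is symmetric, choosing the coefficients by least squares removes this requirement for almost all initial approximations.

\medskip

We write $\sigma(B)$, $r(B)$ and $\|B\|_F$ for the spectrum, spectral radius and Frobenius norm of a matrix $B$. The symbol $\dim$ means Hausdorff dimension. We use the following standard facts (see \cite{Fal} for background). The dimension is countably stable and invariant under diffeomorphisms, and $\dim(Y\times[0,1])=\dim Y+1$. The zero set of a nonzero analytic function on a connected analytic $m$-manifold has dimension at most $m-1$.

\medskip

Let $A\in\R^{n\times n}$ be invertible and put $F_k=I-AX_k$. The Schulz iteration \cite{Sch} and the Hyper-Power methods,
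\begin{equation}\label{HP}
X_{k+1}=X_k(I+F_k+\dots+F_k^{d-1}),\qquad d\geqslant 2,
\end{equation}
satisfy $F_{k+1}=F_k^d$. They therefore converge to $A^{-1}$ exactly when $r(F_0)<1$. Other fixed polynomials are treated in \cite{MP}.

\medskip

Several authors let the polynomial change during the iteration. Pan and Schreiber \cite{PS} derive its coefficients from spectral bounds. Chow and Saad \cite{CS} minimize the residual along a self-preconditioned direction. The \textbf{OPM} method of \cite{OPM} fits one coefficient in the Frobenius norm, and the experiments reported there suggest almost global convergence. PRISM \cite{PRISM} fits one coefficient within a prescribed interval. In \cite{TC} spectral moments are used to choose among precomputed polynomials for the polar factor, and in \cite{ALA} a polynomial is fitted once, to initialize the iteration.

\medskip

The closest work is \cite{KKRP}, which introduces the method \textbf{SSHP2},
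\begin{equation}\label{SSHP2}
X_{k+1}=X_k\bigl((\alpha_k+\beta_k)I+\beta_kF_k\bigr),
\end{equation}
with $(\alpha_k,\beta_k)$ minimizing $\|F_{k+1}\|_F$. Its main result \cite[Theorem 3.6]{KKRP} concerns $X_0=\alpha A^T$ with $0<\alpha<2/\|A\|_2^2$. It states that the method converges if $1\notin\sigma(F_k)$ for all $k$ and $\liminf_k\beta_k>0$. Both hypotheses involve the entire sequence, and it is not shown how often they hold. Almost global convergence for symmetric $F_0$ is posed as an open problem in \cite[Section 5]{KKRP}, along with extensions to more coefficients and to the Moore--Penrose inverse.

\medskip

In this paper we solve that problem, for any number $d\geqslant2$ of coefficients. As in the analysis of \cite{KKRP}, we work in exact arithmetic and without a numerical tolerance in the least squares problem. For symmetric $F_0$ we prove the following.
\begin{itemize}
\item The method converges to $A^{-1}$ unless $X_0$ lies in a closed set of Hausdorff codimension one, which in particular has measure zero (Theorem \ref{main}). Nothing is assumed about the size of $F_0$ or about later iterates.
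\item The sequence $(X_k)$ always has a limit (Theorem \ref{limit}), and Theorem \ref{criterion} says exactly when the limit is $A^{-1}$. For $d=2$, the hypothesis $\liminf_k\beta_k>0$ of \cite{KKRP} can be replaced by the requirement that $\beta_k\ne0$ for $k\geqslant1$ and that $-1$ is not a limit point of $(\beta_k)$.
\end{itemize}
Moreover, $X_0=\alpha A^T$ with $\alpha\ne0$ gives the Moore--Penrose inverse for almost every choice of nonzero singular values (Corollary \ref{MPcor}). For $d=2$ and $n\geqslant3$, almost global convergence is false without symmetry (Theorem \ref{nonsym}).

\medskip

The difficulty is that $F_k$ might tend to a nonzero projection. The least squares problem degenerates there, so the stable manifold theorem does not apply directly. We rescale near the projection and show that such orbits eventually make only two kinds of steps, both expanding in one direction. Invariant cones and symbolic coding are standard tools of hyperbolic dynamics \cite{KH}. Coding of this kind was used in \cite{LST} to measure an exceptional set of the shifted QR algorithm.

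\medskip

Section \ref{construction} defines the method and Section \ref{convergence} analyses its convergence. Section \ref{examples} shows how it can fail, and Section \ref{conclusion} lists the remaining questions.

\section{Construction of the algorithm}\label{construction}

Fix $d\geqslant2$ and let $\PP$ be the space of real polynomials of degree at most $d$ that vanish at $0$. Put $M_k=AX_k$. If $X_{k+1}=X_kP_k(M_k)$ with $\deg P_k\leqslant d-1$, then $M_{k+1}=p_k(M_k)$, where $p_k(t)=tP_k(t)\in\PP$. Thus $\|F_{k+1}\|_F$ is minimal when $M_{k+1}$ is the orthogonal projection of $I$ onto the span of $M_k,\dots,M_k^d$. This gives the following method, which we call \textbf{SSHP}$d$.

\medskip
\noindent\textbf{Algorithm 1.} Given $A$ and $X_0$, repeat for $k=0,1,2,\dots$:
\begin{enumerate}
\item Compute $M_k=AX_k$ and $M_k^2,\dots,M_k^d$.
\item Find a solution $(c_1,\dots,c_d)$ of
\begin{equation}\label{system}
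\sum_{j=1}^d\tr\bigl((M_k^i)^TM_k^j\bigr)\,c_j=\tr(M_k^i),\qquad i=1,\dots,d.
\end{equation}
\item Set $P_k(t)=c_1+c_2t+\dots+c_dt^{d-1}$ and $X_{k+1}=X_kP_k(M_k)$.
\end{enumerate}

One iteration costs $d+1$ matrix products. The system \eqref{system} is always solvable, and $X_{k+1}=A^{-1}M_{k+1}$ does not depend on the solution chosen. When $F_k$ is an orthogonal projection, we choose the solution given by \eqref{HP}, for which $P_k(0)=d$.

\begin{rem}
For $d=2$ we have $P_k(t)=\alpha_k+2\beta_k-\beta_kt$ in the notation of \eqref{SSHP2}. The iteration analysed in \cite[Section 3]{KKRP} makes a Schulz step when \eqref{system} is singular. If $F_0$ is symmetric and $k\geqslant1$, this happens only when $F_k$ is an orthogonal projection, and then the two rules agree. They can differ only when $AX_0$ is a multiple of an orthogonal projection.
\end{rem}

\begin{thm}\label{basic}
For every $X_0$ and every $k\geqslant0$:
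\begin{enumerate}
\item[\textbf{(a)}] $\|F_k\|_F^2-\|F_{k+1}\|_F^2=\|M_{k+1}-M_k\|_F^2$;
\item[\textbf{(b)}] $\|F_{k+1}\|_F\leqslant\|F_k\|_F^d$.
\end{enumerate}
Hence $X_k\to A^{-1}$ if and only if $\|F_k\|_F<1$ for some $k$, and the order of convergence is then at least $d$.
\end{thm}
\begin{proof}
The matrix $F_{k+1}$ is orthogonal to $M_{k+1}-M_k$, which gives \textbf{(a)}. Comparison with the step \eqref{HP} gives \textbf{(b)}.
\end{proof}

\section{Convergence analysis}\label{convergence}

In this section $F_0$ is symmetric. Write $M_0=W\diag(\mu^{(0)})W^T$ with $W$ orthogonal and $\mu^{(0)}\in\R^n$. Products and polynomials of vectors are taken coordinatewise, $\one=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm. Then
$$M_k=W\diag(\mu^{(k)})W^T,\qquad \mu^{(k+1)}=T\mu^{(k)},$$
where $T\mu=p(\mu)$ is the orthogonal projection of $\one$ onto $\{q(\mu):q\in\PP\}$. With $R=1-p$, the normal equations are
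\begin{equation}\label{normal}
\ip{R(\mu)}{q(\mu)}=0,\qquad q\in\PP.
\end{equation}
The map $T$ keeps zero coordinates zero, fixes the points of $\{0,1\}^n$, and satisfies $T(c\mu)=T\mu$ for $c\ne0$. Its values lie on the sphere
$$\Sigma=\{\mu:\ip{\mu}{\one-\mu}=0\},$$
on which $\|\mu\|^2+\|\one-\mu\|^2=n$. By Theorem \ref{basic}, $\|\mu^{(k+1)}-\mu^{(k)}\|\to0$, and $\|\mu^{(k)}\|$ is non-decreasing for $k\geqslant1$.

A superscript $+$ denotes the value of a quantity at $\mu^+=T\mu$, and a subscript $k$ its value at $\mu^{(k)}$. The constants $C$, and those in $O(\cdot)$, depend only on $n$ and $d$. For a polynomial $h$, we let $|h|$ be the largest modulus of a coefficient. Error terms in polynomial identities are measured in this norm.

\medskip

We begin with $d=2$, where $T$ has fixed points outside $\{0,1\}^n$. For $\mu\in\Sigma\setminus\{0,1\}^n$ put
$$v=\mu(\one-\mu),\qquad g=\ip{\one-\mu}{v}=-\ip{\mu}{v},\qquad c=\frac{g}{\|\mu\|^2},\qquad u=v+c\mu .$$
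Thus $u$ is the component of $v$ orthogonal to $\mu$, and $\ip{\one}{u}=g$. If $u=0$, then $g=0$ and $v=0$, which is excluded. Therefore
\begin{equation}\label{step2}
\mu^+=\mu+\beta u,\qquad \beta=\frac{g}{\|u\|^2},\qquad p(t)=t+\beta t(1+c-t),
\end{equation}
and $\beta$ is the coefficient in \eqref{SSHP2}. From $\|u\|\leqslant\|v\|\leqslant\sqrt n\,\|\mu\|$ we obtain
\begin{equation}\label{uv}
|c|\leqslant\sqrt n,\qquad \|v-u\|=\frac{|g|}{\|\mu\|}\leqslant\sqrt n\,|\beta|\,\|u\|.
\end{equation}
The next lemma shows that the fixed points with $\beta=0$ repel uniformly.

\begin{lem}\label{repel}
Let $d=2$. There is $\beta_*\in(0,1/4)$ such that, if $\mu\in\Sigma\setminus\{0,1\}^n$ and $|\beta|\leqslant\beta_*$, then $\mu^+\notin\{0,1\}^n$ and
$$\tfrac32|\beta|\leqslant|\beta^+|\leqslant3|\beta|,\qquad \|u^+\|\geqslant e^{-C|\beta|}\|u\|,\qquad |\mu_i^+|\geqslant e^{-C|\beta|}|\mu_i|\quad(1\leqslant i\leqslant n).$$
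\end{lem}
\begin{proof}
By \eqref{uv}, $v^+=v+\beta u(\one-2\mu)-\beta^2u^2=u+O(|\beta|\|u\|)$, so $v^+\ne0$ for small $\beta$. The vector $\one-\mu^+$ is orthogonal to $\mu^+$ and to $\mu^2$. Hence
$$g^+=-\ip{\one-\mu^+}{2\beta\mu u+\beta^2u^2}=-2\beta\ip vu+O(\beta^2\|u\|^2)=-2\beta\|u\|^2(1+O(\beta)).$$
It follows that $\|u^+-v^+\|=|g^+|/\|\mu^+\|\leqslant|g^+|/\|\mu\|=O(|\beta|\|u\|)$. Thus $u^+=u+O(|\beta|\|u\|)$ and $\beta^+=-2\beta(1+O(\beta))$. The last inequality follows from the formula for $p$ in \eqref{step2}.
\end{proof}

Suppose that $d=2$ and that an orbit is not eventually constant. Then $\mu^{(k)}\notin\{0,1\}^n$ and $\beta_k\ne0$ for all $k\geqslant1$. By Lemma \ref{repel}, for each $k\geqslant 1$ there is a first index $k^*\geqslant k$ with $|\beta_{k^*}|>\beta_*$, and
\begin{equation}\label{kstar}
\sum_{k\leqslant j<k^*}|\beta_j|\leqslant3\beta_* .
\end{equation}

\begin{thm}\label{limit}
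Every orbit of $T$ is eventually constant or converges to a point of $\{0,1\}^n$. For $d\geqslant3$, all fixed points of $T$ belong to $\{0,1\}^n$.
\end{thm}
\begin{proof}
Put $v=\mu(\one-\mu)$. The increments of an orbit tend to zero, so the orbit converges to a point of $\{0,1\}^n$ as soon as $v_k\to0$.

If $d\geqslant3$, then $t^2(1-t)\in\PP$, and \eqref{normal} gives $\|v\|^2=\ip{\one-\mu}{\mu v}=\ip{\mu^+-\mu}{\mu v}$. So $\|v\|\leqslant\|\mu\|\,\|\mu^+-\mu\|$, which proves both claims.

If $d=2$ and the orbit is not eventually constant, then Lemma \ref{repel} and \eqref{kstar} give
$$\|u_k\|\leqslant C\|u_{k^*}\|\leqslant C\beta_*^{-1}\|\mu^{(k^*+1)}-\mu^{(k^*)}\|\to0 .$$
By \eqref{uv}, also $\|v_k-u_k\|\leqslant\sqrt n\,\|\mu^{(k+1)}-\mu^{(k)}\|\to0$.
\end{proof}

We now examine $T$ near a point $e\in\{0,1\}^n\setminus\{0\}$. Let $Z=\{i:e_i=0\}$ and $J=\{i:e_i=1\}$. A subscript $Z$ or $J$ on a norm or inner product restricts the sum to those indices. Inside such expressions a polynomial $h$ stands for the vector $h(\mu)$. Define
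$$\rho=\|\mu-e\|,\qquad S=\sum_{i\in Z}\mu_i,\qquad U=\sum_{i\in Z}\mu_i^2,\qquad Q=\min\{\|h\|_J^2:\ h\in\PP,\ h'(0)=1\}.$$
The number $Q$ measures the cost of changing the slope of $p$ at the origin. It will be our scale near $e$.

\begin{lem}\label{Qlem}
Let $\rho\leqslant1/4$.
\begin{enumerate}
\item[\textbf{(a)}] The minimum $Q$ is attained at $\phi(t)=t\psi(t)$, where $\psi(t)=\prod_{j=1}^{d-1}(1-t/\theta_j)$ with real $\theta_j$, $|\theta_j-1|\leqslant\rho$. We have $\ip{\phi}{h}_J=h'(0)Q$ for $h\in\PP$. With $R_0=(1-t)\psi$,
$$\phi=t(1-t)^{d-1}+O(\rho),\qquad R_0=(1-t)^d+O(\rho),\qquad \|R_0\|_J\leqslant2\rho\sqrt Q .$$
\item[\textbf{(b)}] $\sqrt Q\leqslant2\|\one-\mu\|_J^{d-1}$, and $\sqrt Q$ is $C$-Lipschitz in $\mu$. If $Q>0$ or $d=2$, then $Q$ is smooth and $\partial Q/\partial\mu_i=2\phi(\mu_i)\phi'(\mu_i)$ for $i\in J$.
\item[\textbf{(c)}] $\sqrt Q\,|h|\leqslant C\|h\|_J$ for $h\in\PP$. If moreover $h'(0)=0$, then $\sqrt Q\,|h|\leqslant C\rho\|h\|_J$.
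\end{enumerate}
\end{lem}
\begin{proof}
\textbf{(a)} If the $\mu_i$, $i\in J$, take fewer than $d$ values, use these values as the $\theta_j$, repeating one if necessary. Then $Q=0$. Otherwise $Q>0$ and the minimizer $t\psi$ is unique. The polynomial $\psi$ is then orthogonal to all polynomials of degree at most $d-2$ with respect to the positive measure $\sum_{i\in J}\mu_i^3\delta_{\mu_i}$. So it has $d-1$ zeros in the convex hull of the support. The identity for $\ip\phi h_J$ is the minimality condition, and the three estimates follow from the form of $\psi$.

\textbf{(b)} For the bound, take $h=t(1-t)^{d-1}$. By \textbf{(a)}, $\sqrt Q$ is a minimum of uniformly Lipschitz functions indexed by $\theta\in[3/4,5/4]^{d-1}$. If $Q>0$ or $d=2$, the minimizer solves a nonsingular linear system and is smooth in $\mu$. By minimality, its variation does not contribute to the derivative of $Q$.

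\textbf{(c)} Write $h=\kappa t\prod_j(t-z_j)$ with at most $d-1$ complex $z_j$, and let $\vartheta_j$ be the point of $[1/2,3/2]$ nearest to $z_j$. For $t\in[3/4,5/4]$ we have $|t-z_j|\geqslant|t-\vartheta_j|$. If $|z_j|\geqslant3$, we also have $|t-z_j|\geqslant(1+|z_j|)/4$. In either case
$$|t-z_j|\geqslant\tfrac18(1+|z_j|)\,|1-t/\vartheta_j| .$$
Now $|h|\leqslant|\kappa|\prod_j(1+|z_j|)$, and $t\prod_j(1-t/\vartheta_j)$ competes in the definition of $Q$. Hence $\|h\|_J\geqslant8^{1-d}|h|\sqrt Q$. If $h'(0)=0$, apply this to $\tilde h=(1-t)h/t\in\PP$, which satisfies $|h|\leqslant d|\tilde h|$ and $\|\tilde h\|_J\leqslant2\rho\|h\|_J$.
\end{proof}

From now on $\rho_0>0$ is a sufficiently small constant depending on $n$ and $d$. Along an orbit converging to $e$, the number $\|\one-\mu^{(k)}\|^2$ decreases to $|Z|$. This restricts the orbit strongly.

\begin{lem}\label{survive}
There is a constant $L\geqslant1$ such that $\rho\leqslant\rho_0$ and $\|\one-\mu^+\|^2\geqslant|Z|$ imply $|S|+U\leqslant LQ$.
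\end{lem}
\begin{proof}
Let $q=1-R_0+\kappa\phi\in\PP$ with $\kappa=O(1)$. Then $\|1-q\|_J^2\leqslant CQ$, and minimality of $\mu^+$ gives
$$0\leqslant\|\one-q(\mu)\|^2-|Z|\leqslant CQ-2q'(0)S+\bigl(q'(0)^2-q''(0)+C\rho\bigr)U .$$
First choose $\kappa=-d+O(\rho)$ so that $q'(0)=0$. Then $q''(0)=d(d-1)+O(\rho)$, and so $U\leqslant CQ$. Choosing next $q'(0)=\pm1$ gives $|S|\leqslant CQ$.
\end{proof}

Call $\mu$ \emph{admissible} if $\rho\leqslant\rho_0$, $Q>0$ and $|S|+U\leqslant2LQ$. At such points $p$ is unique and depends smoothly on $\mu$. Put
$$\zeta=S/Q,\qquad\omega=U/Q,\qquad a=p'(0).$$
Note that $a_k=P_k(0)$.

\begin{lem}\label{onestep}
Let $\mu$ be admissible. There are a number $\tau=O(1)$ and a polynomial $R_1$ such that
\begin{equation}\label{Rdec}
R=R_1-\tau\phi,\qquad R_1=(1-t)^d+O(\rho),\qquad\|R_1\|_J\leqslant C\rho\sqrt Q .
\end{equation}
Moreover $\rho^+\leqslant C\sqrt Q$, $a=d+\tau+O(\rho)$, and
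\begin{align}
\zeta&=\tau+(2d-1+\tau)\omega+O(\rho),\label{zeta}\\
S^+/Q&=a\zeta-(d-1)(d/2+\tau)\omega+O(\rho),\qquad U^+=(a^2+O(\rho))U,\label{SU}\\
\|\one-\mu^+\|^2-|Z|&=(\tau^2+O(\rho))Q-2S^++U^+ .\label{energy}
\end{align}
If $d\geqslant3$, then $Q^+=O(\rho Q)$. If $d=2$, then
\begin{equation}\label{Qplus}
\|\phi^+(\mu^+)+\tau\phi(\mu)\|_J\leqslant C\rho\sqrt Q,\qquad Q^+=(\tau^2+O(\rho))Q .
\end{equation}
\end{lem}
\begin{proof}
Write $R=R_0-h$ with $h\in\PP$. By \eqref{normal} with $q=h$ and Lemma \ref{Qlem},
$$\|h\|_J^2\leqslant\ip{R_0}{h}_J+\ip{R_0}{h}_Z\leqslant C\rho\sqrt Q\|h\|_J+C|h|(|S|+U)\leqslant C\sqrt Q\|h\|_J .$$
So $\|h\|_J\leqslant C\sqrt Q$ and $|h|\leqslant C$. Split $h=\tau\phi+h_1$ with $\tau=h'(0)$. Then $h_1'(0)=0$ and $\ip{\phi}{h_1}_J=0$. Taking $q=h_1$ gives
$$\|h_1\|_J^2=\ip{R_0}{h_1}_J+\ip{R}{h_1}_Z\leqslant C\rho\sqrt Q\|h_1\|_J+C|h_1|U\leqslant C\rho\sqrt Q\|h_1\|_J .$$
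Thus $\|h_1\|_J\leqslant C\rho\sqrt Q$ and $|h_1|\leqslant C\rho^2$, and \eqref{Rdec} holds with $R_1=R_0-h_1$. In particular,
\begin{equation}\label{pform}
p=1-(1-t)^d+\tau t(1-t)^{d-1}+O(\rho).
\end{equation}
The coefficients of $t$ and $t^2$ in \eqref{pform} give the formula for $a$ and \eqref{SU}. Since $\|\one-\mu^+\|_J=\|R\|_J$, we also get \eqref{energy} and the bound on $\rho^+$. Taking $q=\phi$ gives
$$\tau Q=\ip{R_1}{\phi}_J+\ip R\phi_Z=S-(a+d-1)U+O(\rho Q),$$
which is \eqref{zeta}.

If $d\geqslant3$, Lemma \ref{Qlem}\textbf{(b)} gives $Q^+\leqslant4\|R\|_J^{2d-2}\leqslant CQ^2\leqslant C\rho Q$.

If $d=2$, consider only the coordinates in $J$. There $\phi^+(\mu^+)$ is the component of $\mu^+(\one-\mu^+)$ orthogonal to $(\mu^+)^2$. By \eqref{Rdec}, $\mu^+(\one-\mu^+)=-\tau\phi(\mu)+O(\rho\sqrt Q)$. Also $\phi(\mu)$ is orthogonal to $\mu^2$, and $(\mu^+)^2=\mu^2+O(\rho)$. This proves \eqref{Qplus}.
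\end{proof}

For $d=2$ and admissible $\mu\in\Sigma$, we record that
\begin{equation}\label{betatau}
\beta=1+\tau+O(\rho),\qquad\|u\|\leqslant C\sqrt Q .
\end{equation}
The first relation compares \eqref{step2} with \eqref{pform}. The second holds because $u$ is the shortest vector of $v+\R\mu$, and this line contains $\theta_1\phi(\mu)$.

\begin{dfn}
An orbit is \emph{trapped} if it does not converge to $\one$, is not eventually constant, and none of its points has a zero coordinate.
\end{dfn}

By Theorem \ref{limit}, a trapped orbit converges to some $e\in\{0,1\}^n\setminus\{\one\}$. Here $e\ne0$, because $\|\mu^{(k)}\|$ is positive and non-decreasing for $k\geqslant1$. Lemma \ref{survive} gives $0<|S_k|+U_k\leqslant LQ_k$ for large $k$. So these points are admissible, and $\zeta_k,\omega_k,\tau_k$ are bounded. We shall use the coordinate
$$s=\zeta\quad\text{if }d\geqslant3,\qquad s=\frac{1+\zeta}{2-\zeta}\quad\text{if }d=2 .$$

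\begin{lem}\label{trapped}
Along a trapped orbit $\omega_k\to0$, and the following holds.
\begin{enumerate}
\item[\textbf{(a)}] If $d\geqslant3$, the limit points of $(\zeta_k)$ lie in $\{0,-d\}$.
\item[\textbf{(b)}] If $d=2$, the limit points of $(\zeta_k)$ lie in $\{0\}\cup[-2,-2/3]$. Along any subsequence on which $\zeta_k$ has a nonzero limit, $s_{k+1}+2s_k\to0$.
\item[\textbf{(c)}] $0$ is a limit point of $(a_k)$.
\end{enumerate}
\end{lem}
\begin{proof}
\textbf{(a)} We have $|S_{k+1}|+U_{k+1}\leqslant LQ_{k+1}=o(Q_k)$. By \eqref{SU}, every limit point of $(\zeta_k,\omega_k,\tau_k)$ satisfies
$$(d+\tau)^2\omega=0,\qquad(d+\tau)\zeta=(d-1)(d/2+\tau)\omega .$$
If $\omega>0$, the first equation gives $\tau=-d$, and the second fails. So $\omega=0$. Then $\tau=\zeta$ by \eqref{zeta}, and $\zeta(d+\zeta)=0$.

\medskip
\textbf{(b)} Let $\mathcal L$ be the set of limit points of $(\beta_k,\omega_k)$. Take a subsequence tending to $(\beta,\omega)\in\mathcal L$, and put $m=(1+\beta)^2$. By Lemma \ref{onestep} and \eqref{betatau}, along this subsequence
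\begin{gather*}
\zeta_k\to\beta-1+(2+\beta)\omega,\qquad S_{k+1}/Q_k\to\beta^2-1+(1+m)\omega,\\
U_{k+1}/Q_k\to m\omega,\qquad Q_{k+1}/Q_k\to(1-\beta)^2 .
\end{gather*}
The left side of \eqref{energy} is non-negative, and therefore
\begin{equation}\label{region}
(2+m)\omega\leqslant4-m .
\end{equation}
In particular $-3\leqslant\beta\leqslant1$ and $\omega\leqslant2$ on $\mathcal L$, and $\beta=1$ forces $\omega=0$. If $\beta\ne1$, we apply \eqref{zeta} at the index $k+1$ and find that $\mathcal L$ also contains the point
\begin{equation}\label{model}
\hat\beta=-\beta\,\frac{2(1-\beta)+(2+\beta)\omega}{(1-\beta)^2+m\omega},\qquad\hat\omega=\frac{m\omega}{(1-\beta)^2}.
\end{equation}

We claim that no point of $\mathcal L$ has $\omega>0$ and $\beta\ne0$. Suppose that $(\beta,\omega)$ is such a point. If $\beta\leqslant-1$, then $\beta^2-1=m+2\sqrt m\geqslant2m$, and $\hat\beta-1$ has the sign of
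$$\beta^2-1+(1-2m)\omega\geqslant2m+(1-2m)\omega .$$
The right side is positive for $m\leqslant1/2$. For $m>1/2$ it is at least $(4m^2-5m+4)/(2+m)>0$, by \eqref{region}. So $\hat\beta>1$, which is impossible. Hence $0<|\beta|<1$ and $\hat\omega>0$. Now
$$-\frac{\hat\beta}{\beta}=\frac1{1+\hat\omega}\cdot\frac2{1-\beta}+\frac{\hat\omega}{1+\hat\omega}\cdot\frac{2+\beta}{(1+\beta)^2}.$$
For $-1<\beta<0$ this is a convex combination of two numbers greater than $1$. For $0<\beta<1$, since $\hat\omega\leqslant2$, it is at least
$$\frac13\cdot2(1+\beta)+\frac23\cdot\frac1{1+\beta}\geqslant\frac43 .$$
So \eqref{model} can be iterated indefinitely inside $\mathcal L$. The sign of $\beta$ alternates, and $|\beta|$ grows by a factor of at least $4/3$ every two steps. This contradiction proves the claim.

Next, \eqref{step2}, \eqref{betatau} and Lemma \ref{Qlem}\textbf{(b)} give $Q_{j+1}\leqslant e^{C|\beta_j|}Q_j$ for large $j$. For $k\leqslant j<k^*$, Lemma \ref{repel} gives $U_{j+1}\geqslant e^{-C|\beta_j|}U_j$. Hence $\omega_k\leqslant C\omega_{k^*}$ by \eqref{kstar}. Since $|\beta_{k^*}|>\beta_*$, the claim shows that $\omega_{k^*}\to0$. So $\omega_k\to0$.

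With $\omega=0$ we have $\zeta=\beta-1$ and $s=\beta/(3-\beta)\in[-1/2,1/2]$ in the limit. The map \eqref{model} becomes $s\mapsto-2s$, and it applies whenever $s\ne1/2$. Thus the limit points of $(s_k)$ lie in
\begin{equation}\label{sset}
\{0\}\cup\{\tfrac12,-\tfrac14,\tfrac18,-\tfrac1{16},\dots\}.
\end{equation}
The value $s=1/2$ corresponds to $\zeta=0$, and $s\in[-1/4,1/8]$ to $\zeta\in[-2,-2/3]$.

\medskip
\textbf{(c)} Since $a_k=d+\zeta_k+o(1)$, we must show that $-d$ is a limit point of $(\zeta_k)$. If $\zeta_k\to0$, then \eqref{SU} gives $U_{k+1}\geqslant2U_k>0$ for large $k$, contradicting $U_k\to0$. For $d\geqslant3$ we now conclude by \textbf{(a)}.

For $d=2$ we obtain a limit point $\beta\ne1$ of $(\beta_k)$. If it is $0$, passing from $k$ to $k^*$ gives another one with $\beta_*\leqslant|\beta|\leqslant3\beta_*<1$. So $(s_k)$ has a limit point in \eqref{sset} other than $0$ and $1/2$. Its iterates under $s\mapsto-2s$ reach $s=-1/4$, that is, $\zeta=-2$.
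\end{proof}

We can already decide when a given run succeeds.

\begin{thm}\label{criterion}
Let $F_0$ be symmetric. The method \textup{\textbf{SSHP}}$d$ converges to $A^{-1}$ if and only if
\begin{enumerate}
\item[\textbf{(a)}] $1\notin\sigma(F_k)$ for all $k$;
\item[\textbf{(b)}] $F_{k+1}\ne F_k$ whenever $F_k\ne0$;
\item[\textbf{(c)}] $\liminf_k|P_k(0)|>0$.
\end{enumerate}
For $d\geqslant3$, condition \textup{\textbf{(b)}} follows from \textup{\textbf{(a)}}. For $d=2$, conditions \textup{\textbf{(b)}} and \textup{\textbf{(c)}} can be replaced by the following: $\beta_k\ne0$ for all $k\geqslant1$, and $-1$ is not a limit point of $(\beta_k)$.
\end{thm}
\begin{proof}
An orbit that satisfies \textbf{(a)} and \textbf{(b)} and does not converge to $\one$ is trapped. It then violates \textbf{(c)}, by Lemma \ref{trapped}.

Conversely, let $\mu^{(k)}\to\one$. Conditions \textbf{(a)} and \textbf{(b)} hold, since zero coordinates and fixed points persist. Take $e=\one$, so that $S=U=0$. If $Q_k=0$ for some large $k$, then $\mu^{(k)}$ has fewer than $d$ distinct coordinates. In that case $F_{k+1}=0$ and $P_j(0)=d$ for $j>k$. Otherwise Lemma \ref{onestep} gives $P_k(0)\to d$.

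The assertion for $d\geqslant3$ follows from Theorem \ref{limit}. For $d=2$, assume \textbf{(a)} and let $k\geqslant1$. If $F_k=0$, then $\beta_k=1$ and $P_k(0)=2$. If $F_k\ne0$, then \eqref{step2} shows that $F_{k+1}=F_k$ exactly when $\beta_k=0$. It also shows that
$$P_k(0)-1-\beta_k=\beta_kc_k=\|\mu^{(k+1)}-\mu^{(k)}\|^2/\|\mu^{(k)}\|^2\to0 .\qedhere$$
\end{proof}

Once $\beta_k=0$ for some $k\geqslant1$, it remains zero. Hence Theorem \ref{criterion} contains \cite[Theorem 3.6]{KKRP}.

\medskip

It remains to show that failure is rare, and for this we compare two orbits. Fix $e\in\{0,1\}^n\setminus\{0,\one\}$. For two points $\mu,\nu$ write $\Delta f=f(\nu)-f(\mu)$. Symbols without an argument are evaluated at $\mu$. Put
$$\xi=\frac{\|\Delta\mu\|}{\sqrt Q},\qquad N=\xi+|\Delta\zeta| .$$
We will use the exact identity
\begin{equation}\label{identity}
\Delta S=Q\,\Delta\zeta+\zeta(\nu)\,\Delta Q .
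\end{equation}

\begin{lem}\label{diff}
Let $\eta>0$ be sufficiently small. Suppose that $\mu,\nu\in\Sigma$ both satisfy $Q>0$, $\rho\leqslant\eta$, $\omega\leqslant\eta^2$ and $|S|+U\leqslant LQ$, and that $N\leqslant\eta$. Then $\Delta Q=O(NQ)$ and
\begin{align}
\|\Delta\mu^+\|&=O(N\sqrt Q),\label{d1}\\
\Delta S^+&=(d+2\zeta)Q\,\Delta\zeta+\zeta(d+\zeta)\,\Delta Q+O(\eta NQ).\label{d2}
\end{align}
If $d\geqslant3$, then $\Delta Q=O(\eta NQ)$. If $d=2$, then
\begin{align}
\Delta Q^+&=2\zeta Q\,\Delta\zeta+\zeta^2\Delta Q+O(\eta NQ),\label{d3}\\
\|\Delta\mu^+\|/\sqrt Q&\leqslant(1+C|1+\zeta|)\,\xi+C|\Delta\zeta|+O(\eta N).\label{d4}
\end{align}
\end{lem}
\begin{proof}
By Lemma \ref{Qlem}\textbf{(b)}, $Q$ changes only by a factor $1+O(\xi)$ on the segment from $\mu$ to $\nu$. So $\Delta Q=O(NQ)$, and $\Delta S=O(NQ)$ by \eqref{identity}. The functions $\rho$, $U$ and $|S|$ are convex. Hence all points of the segment are admissible, with $\rho\leqslant\eta$ and $U=O(\eta^2Q)$. By \eqref{zeta}, $\tau=\zeta+O(\eta)$ there.

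Let a dot denote the derivative along the segment, so that $\dot\mu=\Delta\mu$. Then
$$\|\dot\mu\|=O(N\sqrt Q),\qquad\dot S=O(NQ),\qquad\dot Q=O(NQ),\qquad\dot\zeta=O(N).$$
Thus $\zeta$ varies by $O(\eta)$. For all claims except \eqref{d4}, it is therefore enough to prove the corresponding estimate for derivatives and integrate.

Differentiating \eqref{normal} for a fixed $q\in\PP$ gives
\begin{equation}\label{dnormal}
\ip{\dot p(\mu)}{q(\mu)}=\sum_{i=1}^n(Rq)'(\mu_i)\,\dot\mu_i .
\end{equation}
The indices in $Z$ contribute $q'(0)\dot S+O(\eta NQ|q|)$ to the right side. Since $\|R\|_J\leqslant C\sqrt Q$, those in $J$ contribute $O\bigl(N\sqrt Q(\|q\|_J+\sqrt Q|q|)\bigr)$. By Lemma \ref{Qlem}\textbf{(c)}, the total is $O(N\sqrt Q\|q\|_J)$. Taking $q=\dot p$, we get
$$\|\dot p(\mu)\|=O(N\sqrt Q),\qquad|\dot p|=O(N).$$
As $\dot\mu^+=p'(\mu)\dot\mu+\dot p(\mu)$, this proves \eqref{d1}.

Now take $q=\phi$. The left side of \eqref{dnormal} is $\dot aQ+O(NU)$. On $J$ we have
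$$(R\phi)'=-2\tau\phi\phi'+R_1'\phi+R_1\phi',$$
where $R_1'(\mu_i)=O(\eta)$ and $\|R_1\|_J=O(\eta\sqrt Q)$ by \eqref{Rdec}. So the indices in $J$ contribute $-\tau\dot Q+O(\eta NQ)$. Hence $\dot aQ=\dot S-\zeta\dot Q+O(\eta NQ)$, that is,
\begin{equation}\label{adot}
\dot a=\dot\zeta+O(\eta N).
\end{equation}
Summing $\dot\mu_i^+$ over $Z$ gives $\dot S^+=a\dot S+\dot aS+O(\eta NQ)$. Substituting $a=d+\zeta+O(\eta)$ and $\dot S=Q\dot\zeta+\zeta\dot Q$ proves \eqref{d2}.

If $d\geqslant3$, then $\phi'(\mu_i)=O(\eta)$ on $J$. So $\dot Q=O(\eta NQ)$ by Lemma \ref{Qlem}\textbf{(b)}.

Let $d=2$. On $J$ we have $(\phi^+)'(\mu_i^+)=-1+O(\eta)$ and $p'(\mu_i)=\tau\phi'(\mu_i)+O(\eta)$. By Lemma \ref{Qlem} and \eqref{Qplus},
$$\dot Q^+=2\tau\ip{\phi(\mu)}{\dot\mu^+}_J+O(\eta NQ)=2\tau\bigl(\tfrac12\tau\dot Q+\dot aQ\bigr)+O(\eta NQ).$$
With \eqref{adot}, this proves \eqref{d3}.

Finally, \eqref{step2} at the two endpoints gives
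$$\Delta\mu^+=\Delta\mu+\beta\,\Delta u+\Delta\beta\,u(\nu),\qquad a=1+\beta(1+c).$$
The functions $u$ and $c$ are smooth near $e$ and vanish at $e$. So $c=O(\eta)$ and $\|\Delta u\|+|\Delta c|\leqslant C\|\Delta\mu\|$. Since $\|\Delta\mu\|=\xi\sqrt Q=O(\eta N)$, formula \eqref{adot} yields $|\Delta\beta|\leqslant2|\Delta\zeta|+O(\eta N)$. Now \eqref{d4} follows from \eqref{betatau}.
\end{proof}

For small $\eps>0$, let $\Gamma_\eps(e)$ be the set of points of $\Sigma$ whose orbit is trapped, converges to $e$, and has the following property. Every point of the orbit satisfies
$$\rho\leqslant\eps,\qquad\omega\leqslant\eps^2,\qquad|S|+U\leqslant LQ,$$
and has one of two types:
$$
\begin{array}{lll}
\text{type A:}&|\zeta|\leqslant\eps,&Q^+\leqslant\eps^2Q;\\[2pt]
\text{type B, for }d\geqslant3\text{:}&|\zeta+d|\leqslant\eps,&Q^+\leqslant\eps^2Q;\\[2pt]
\text{type B, for }d=2\text{:}&-2-\eps\leqslant\zeta\leqslant-\tfrac23+\eps,\quad&|s^++2s|\leqslant\eps .
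\end{array}
$$
This set is forward invariant. By Lemmas \ref{onestep} and \ref{trapped}, every trapped orbit with limit $e$ eventually enters it. On $\Gamma_\eps(e)$ the coordinate $s$ is bounded, and $|\Delta s|$ and $|\Delta\zeta|$ agree up to constant factors. The \emph{itinerary} of a point is the sequence of types along its orbit.

Put $\ell=\lceil\log_2(1/\eps)\rceil$. If two itineraries have the same first $\ell$ letters, then
\begin{equation}\label{close}
|\Delta s|\leqslant C\eps .
\end{equation}
This is immediate if $d\geqslant3$ or the first letter is A. Otherwise $|\Delta s|\leqslant\frac12|\Delta s^+|+\eps$, and we iterate this inequality until the first letter A, or $\ell$ times.

For a constant $C_1\geqslant1$, put $K=2C_1e^{C_1|s|}$. Call the pair $(\mu,\nu)$ \emph{steep} if $\xi\leqslant K|\Delta s|$. Put also $\Lambda_{\rm A}=1/\eps$ and $\Lambda_{\rm B}=3/2$.

\begin{lem}\label{cone}
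There is a choice of $C_1$ such that the following holds for all sufficiently small $\eps$. Let $(\mu,\nu)$ be a steep pair in $\Gamma_\eps(e)$ whose itineraries have the same first $\ell$ letters. Then $(\mu^+,\nu^+)$ is steep and $|\Delta s^+|\geqslant\Lambda|\Delta s|$, where $\Lambda$ is $\Lambda_{\rm A}$ or $\Lambda_{\rm B}$ according to the first letter.
\end{lem}
\begin{proof}
We first choose $C_1$. Let $d=2$ and let $\mu$ have type B. Then $|\zeta|\geqslant1/2$, so $1/|\zeta|\leqslant1+2|1+\zeta|$. Also $|1+\zeta|\leqslant5|s|$. Under the hypotheses of Lemma \ref{diff}, formula \eqref{Qplus} gives $\sqrt{Q^+}=(|\zeta|+O(\eta))\sqrt Q$. So \eqref{d4} implies
\begin{equation}\label{xiplus}
\xi^+\leqslant(1+C_1|s|)\,\xi+C_1|\Delta s|+O(\eta N)
\end{equation}
with some $C_1\geqslant1$ depending only on $n$. We fix this value, and take $C_1=1$ if $d\geqslant3$.

Now $K$ is bounded by a constant. For the given pair, steepness and \eqref{close} give $N\leqslant C|\Delta s|\leqslant C\eps$. So Lemma \ref{diff} applies with $\eta=C\eps$, and $O(\eta N)=O(\eps|\Delta\zeta|)$. By \eqref{identity},
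\begin{equation}\label{idplus}
Q^+\Delta\zeta^+=\Delta S^+-\zeta^+(\nu)\,\Delta Q^+ .
\end{equation}

Suppose first that the type is A, or that $d\geqslant3$. Then $\zeta\,\Delta Q=O(\eps NQ)$. At both points $Q^+\leqslant\eps^2Q$, so Lemma \ref{Qlem}\textbf{(b)} and \eqref{d1} give $\Delta Q^+=O(\eps NQ)$. Thus \eqref{d2} and \eqref{idplus} yield
$$Q^+\Delta\zeta^+=(d+2\zeta+O(\eps))\,Q\,\Delta\zeta .$$
Since $|d+2\zeta|\geqslant d-2\eps$, we get $Q^+|\Delta\zeta^+|\geqslant Q|\Delta\zeta|$. Hence $|\Delta\zeta^+|\geqslant\eps^{-2}|\Delta\zeta|$, and $|\Delta s^+|\geqslant|\Delta s|/\eps$ for small $\eps$. By \eqref{d1},
$$\xi^+\leqslant C|\Delta\zeta|\sqrt{Q/Q^+}\leqslant C|\Delta\zeta^+|\sqrt{Q^+/Q}\leqslant C\eps|\Delta s^+| ,$$
so the image pair is steep.

Suppose now that $d=2$ and the type is B. By Lemma \ref{onestep}, $\zeta^+=(2+\zeta)/\zeta+O(\eps)$ at both points, and $Q^+=(\zeta^2+O(\eps))Q$. Substitute \eqref{d2} and \eqref{d3} into \eqref{idplus}. The leading terms in $\Delta Q$ cancel, and we are left with
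$$\Delta\zeta^+=\bigl(-2/\zeta^2+O(\eps)\bigr)\Delta\zeta .$$
We have $\Delta s=3\Delta\zeta/\bigl((2-\zeta(\mu))(2-\zeta(\nu))\bigr)$ and $2-\zeta^+=(\zeta-2)/\zeta+O(\eps)$. Therefore
$$\Delta s^+=(-2+O(\eps))\,\Delta s ,$$
which gives the required expansion. Since $|s^+|\geqslant2|s|-\eps$, we have $K^+\geqslant e^{-C_1\eps}e^{C_1|s|}K$. Using \eqref{xiplus} and $C_1\leqslant K/2$, we conclude that
$$\xi^+\leqslant\bigl(\tfrac32+O(\eps)\bigr)e^{C_1|s|}K|\Delta s|\leqslant\bigl(\tfrac34+O(\eps)\bigr)K^+|\Delta s^+| .\qedhere$$
\end{proof}

\begin{lem}\label{dimGamma}
For every $\gamma>0$ and all sufficiently small $\eps$, we have $\dim\Gamma_\eps(e)\leqslant n-2+\gamma$.
\end{lem}
\begin{proof}
Choose $i_0\in Z$ and $i_1\in J$, and let $z\in\R^{n-2}$ consist of the other coordinates of $\mu$. For $\mu,\nu\in\Sigma$ we have $\sum_i(1-\mu_i-\nu_i)\Delta\mu_i=0$. Near $e$, the coefficient of $\Delta\mu_{i_1}$ in this sum is close to $-1$. Also $\Delta\mu_{i_0}$ is determined by $\Delta S$ and $\Delta z$. Hence
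\begin{equation}\label{chart}
\|\Delta\mu\|\leqslant C(|\Delta S|+\|\Delta z\|).
\end{equation}

Let $w$ be a word of length $k+\ell$ in the letters A and B. Let $\Lambda_w\geqslant(3/2)^k$ be the product of the factors $\Lambda$ over its first $k$ letters. Consider two points $\mu,\nu\in\Gamma_\eps(e)$ whose itineraries begin with $w$.

If the pair is steep, then $k$ applications of Lemma \ref{cone} give $\Lambda_w|\Delta s|\leqslant C$. So $\|\Delta\mu\|\leqslant C/\Lambda_w$. If it is not steep, then $|\Delta\zeta|\leqslant C\xi$. In that case \eqref{identity} and Lemma \ref{Qlem}\textbf{(b)} give $|\Delta S|\leqslant C\eps\|\Delta\mu\|$, and \eqref{chart} gives $\|\Delta\mu\|\leqslant C\|\Delta z\|$ for small $\eps$. In both cases
$$\|\Delta\mu\|\leqslant C\bigl(\|\Delta z\|+\Lambda_w^{-1}\bigr).$$

Divide the range of $z$ into cubes of side $\Lambda_w^{-1}$. This covers the points whose itinerary begins with $w$ by at most $C\Lambda_w^{n-2}$ sets of diameter at most $C/\Lambda_w$. Over all $w$, the sum of the $(n-2+\gamma)$-th powers of these diameters is at most a constant times
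$$\sum_w\Lambda_w^{-\gamma}=2^\ell\bigl(\eps^\gamma+(2/3)^\gamma\bigr)^k .$$
If $\eps^\gamma+(2/3)^\gamma<1$, this tends to $0$ as $k\to\infty$.
\end{proof}

The last lemma carries the estimate back to the initial point.

\begin{lem}\label{pull}
Let $n>d$ and $\gamma\geqslant0$. If $Y\subset\Sigma$ and $\dim Y\leqslant n-2+\gamma$, then $\dim T^{-k}(Y)\leqslant n-1+\gamma$ for all $k\geqslant1$.
\end{lem}
\begin{proof}
We first find a point at which the derivative $DT$ has rank $n-1$. Take $0<\mu_1<\dots<\mu_{d+1}$, and let $R$ solve \eqref{normal} for these $d+1$ coordinates. The vectors $y\in\R^{d+1}$ with $\sum_iy_ih(\mu_i)=0$ for all $h$ of degree at most $d-1$ form a line. It is spanned by $y_i=1/\prod_{j\ne i}(\mu_i-\mu_j)$. The nonzero vector $(\mu_iR(\mu_i))_i$ lies on this line. So the numbers $R(\mu_i)$ are nonzero and alternate in sign, and $R$ has $d$ simple real zeros. Set all remaining coordinates of $\mu$ equal to one of these zeros. The same $R$ then solves \eqref{normal} in $\R^n$.

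Suppose that $DT(\mu)\dot\mu=0$. Differentiating $\ip{\one-T\mu}{q(\mu)}=0$ gives
$$\sum_{i\leqslant d+1}R(\mu_i)\,q'(\mu_i)\,\dot\mu_i=0,\qquad q\in\PP .$$
So $(R(\mu_i)\dot\mu_i)_{i\leqslant d+1}$ lies on the same line. Hence $\dot\mu_i=\kappa\mu_i$ for some $\kappa$ and all $i\leqslant d+1$. Since $DT(\mu)\mu=0$, we may subtract $\kappa\mu$ and assume $\kappa=0$. The equation $p'(\mu)\dot\mu+\dot p(\mu)=0$ now shows that $\dot p$ has $d+1$ zeros, so $\dot p=0$. As $p'(\mu_i)\ne0$ for $i>d+1$, we get $\dot\mu=0$. The kernel is therefore $\R\mu$.

The map $T$ is rational wherever its least squares problem has full rank. Consequently, outside a proper algebraic subset of $\R^n$, it is a submersion into $\Sigma$. This gives $\dim T^{-1}(Y)\leqslant n-1+\gamma$.

The set $T^{-1}(Y)$ is invariant under scaling, and $(c,\mu)\mapsto c\mu$ is a diffeomorphism from $(0,\infty)\times(\Sigma\setminus\{0\})$ onto a half-space. So $Y'=\Sigma\cap T^{-1}(Y)$ has dimension at most $n-2+\gamma$. Since $T^{-k-1}(Y)=T^{-k}(Y')$ for $k\geqslant1$, the lemma follows by induction.
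\end{proof}

We can now prove the main result. Let $\E_n$ be the set of points of $\R^n$ whose orbit does not converge to $\one$.

\begin{thm}\label{main}
Let $d\geqslant2$ and $n\geqslant1$.
\begin{enumerate}
\item[\textbf{(a)}] The set $\E_n$ is closed and $\dim\E_n=n-1$.
\item[\textbf{(b)}] Let $A\in\R^{n\times n}$ be invertible, and let $\mathcal S_A$ be the space of all $X_0$ for which $F_0=I-AX_0$ is symmetric. There is a closed set $\mathcal N\subset\mathcal S_A$ with
$$\dim\mathcal N=\dim\mathcal S_A-1=\frac{n(n+1)}2-1$$
such that \textup{\textbf{SSHP}}$d$, started from $X_0\in\mathcal S_A$, converges to $A^{-1}$ if and only if $X_0\notin\mathcal N$. The convergence has order at least $d$.
\end{enumerate}
In particular, the method converges for an open dense set of full Lebesgue measure in $\mathcal S_A$.
\end{thm}
\begin{proof}
\textbf{(a)} The map $T$ is continuous at every $\mu$ without zero coordinates. This is clear if $\mu$ has at least $d$ distinct coordinates. Otherwise $q(\mu)=\one$ for some $q\in\PP$, and $\|\one-T\nu\|\leqslant\|\one-q(\nu)\|\to0$ as $\nu\to\mu$. An orbit converging to $\one$ has no zero coordinates. So the criterion in Theorem \ref{basic} shows that the complement of $\E_n$ is open.

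The set $\E_n$ contains the coordinate hyperplanes, so $\dim\E_n\geqslant n-1$. If $n\leqslant d$, it contains nothing else, since $T\mu=\one$ off these hyperplanes by interpolation.

Let $n>d$. Let $Y_0$ consist of the points of $\Sigma$ that are fixed or have a zero coordinate. By Theorem \ref{limit} and \eqref{step2}, $Y_0$ lies in the zero set of
$$\prod_i\mu_i\cdot\sum_i\mu_i(1-\mu_i)^2 .$$
This polynomial is positive at the points of $\Sigma\setminus\{\one\}$ near $\one$. Hence $\dim Y_0\leqslant n-2$.

Given $\gamma>0$, choose $\eps$ as in Lemma \ref{dimGamma} for all $e\in\{0,1\}^n\setminus\{0,\one\}$, and put $Y=Y_0\cup\bigcup_e\Gamma_\eps(e)$. An orbit starting in $\E_n$ acquires a zero coordinate, reaches a fixed point, or is trapped. In each case it enters $Y$, so
$$\E_n\subset\bigcup_{k\geqslant1}T^{-k}(Y).$$
Lemmas \ref{dimGamma} and \ref{pull} give $\dim\E_n\leqslant n-1+\gamma$. As $\gamma$ is arbitrary, \textbf{(a)} follows.

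\medskip
\textbf{(b)} The map $X_0\mapsto AX_0$ is a linear isomorphism from $\mathcal S_A$ onto the symmetric matrices. Let $\mathcal N$ consist of those $X_0$ for which the vector of ordered eigenvalues of $AX_0$ lies in $\E_n$. This set is closed, and it is exactly the set on which the method fails. Symmetric matrices with a multiple eigenvalue form a proper algebraic subset, and elsewhere the eigenvalue map is a submersion. So \textbf{(a)} gives $\dim\mathcal N\leqslant\dim\mathcal S_A-1$. Equality holds because $\mathcal N$ contains all singular $X_0\in\mathcal S_A$. The order of convergence is given by Theorem \ref{basic}.
\end{proof}

The theorem applies to concrete initial approximations as follows. In part \textbf{(a)} below, Algorithm 1 is used unchanged, with $M_k=AX_k\in\R^{m\times m}$.

\begin{cor}\label{MPcor}
Let $d\geqslant2$.
\begin{enumerate}
\item[\textbf{(a)}] Let $A\in\R^{m\times n}$ have nonzero singular values $\sigma_1,\dots,\sigma_r$, $r\geqslant1$, and let $X_0=\alpha A^T$ with $\alpha\ne0$. Then $X_k$ converges to the Moore--Penrose inverse $A^\dagger$ if and only if $(\sigma_1^2,\dots,\sigma_r^2)\notin\E_r$. In particular, for almost every $A\in\R^{m\times n}$ we have $X_k\to A^\dagger$ for all $\alpha\ne0$.
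\item[\textbf{(b)}] For almost every symmetric $A$, definite or not, the choice $X_0=I$ gives $X_k\to A^{-1}$.
\item[\textbf{(c)}] Let $A$ be any invertible matrix, and let $B$ be a random symmetric matrix whose law has a density. Then $X_0=A^TBAA^T$ gives $X_k\to A^{-1}$ with probability one.
\end{enumerate}
\end{cor}
\begin{proof}
\textbf{(a)} Let $A=W\diag(\sigma_i)V^T$ be a thin singular value decomposition, and put $\mu_i^{(0)}=\alpha\sigma_i^2$. For $\mu\in\R^r$ and $q\in\PP$,
$$\|I-q(W\diag(\mu)W^T)\|_F^2=m-r+\|\one-q(\mu)\|^2 .$$
By induction, $X_k=V\diag(\mu_i^{(k)}/\sigma_i)W^T$ with $\mu^{(k+1)}=T\mu^{(k)}$ in $\R^r$. The equivalence follows, because $\E_r$ is invariant under scaling. Almost every $A$ has full rank and distinct singular values, and at such matrices the map $A\mapsto(\sigma_i^2)_i$ is a submersion. Now apply Theorem \ref{main}\textbf{(a)}.

\textbf{(b)} and \textbf{(c)} follow from Theorem \ref{main}. In the first case $M_0=A$. In the second case $M_0=(AA^T)B(AA^T)$ is the image of $B$ under a linear automorphism of the symmetric matrices.
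\end{proof}

\section{Examples of non-convergence}\label{examples}

Throughout this section $d=2$. All computations are exact. The first example shows that the word ``almost'' cannot be removed, even for the standard initial approximation and a well-conditioned matrix.

\begin{exm}
Let $n=99$ and $AA^T=\diag(I_{56},2I_{42},4)$, so that $A$ has condition number $2$. Let $X_0=\alpha A^T$ with $\alpha\ne0$. By scale invariance, we may compute $M_1$ with $\alpha=1$. For $p(t)=\frac27t(4-t)$, the values of $R$ at $1,2,4$ are $\frac17,-\frac17,1$. Thus
$$\ip{R(\mu)}{\mu}=8-12+4=0,\qquad\ip{R(\mu)}{\mu^2}=8-24+16=0,$$
and $p$ is the minimizer. Since $p(4)=0$, every $X_k$ with $k\geqslant1$ is singular.
\end{exm}

\begin{exm}
Let $n=18$ and $AX_0=\diag(-1,\frac12I_{16},2)$. Then
$$\ip{\one-\mu}{\mu}=-2+4-2=0,\qquad\ip{\one-\mu}{\mu^2}=2+2-4=0 .$$
So $X_k=X_0$ for all $k$, although $1\notin\sigma(F_k)$. Hence condition \textbf{(b)} of Theorem \ref{criterion} is needed for $d=2$.
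\end{exm}

Without symmetry, fixed points of the second kind can attract. This happens even at initial approximations from which the Schulz iteration converges.

\begin{thm}\label{nonsym}
Let $n\geqslant3$ and let $A\in\R^{n\times n}$ be invertible. There is a nonempty open set of matrices $X_0\in\R^{n\times n}$ for which $r(F_0)<1$ but \textup{\textbf{SSHP2}} does not converge to $A^{-1}$.
\end{thm}
\begin{proof}
We use the Frobenius inner product, and write $M=AX$ and $F=I-M$. After one step $\ip FM=0$. For such $M$, put $v=MF$ and $g=\ip Fv=-\ip F{M^2}$, and let $u=v+cM$ be the component of $v$ orthogonal to $M$. If $u\ne0$, then $M^+=M+\beta u$ with $\beta=g/\|u\|_F^2$, as in \eqref{step2}. Near any point where $u\ne0$,
\begin{equation}\label{mult}
g^+=-\ip{F^+}{2\beta Mu+\beta^2u^2}=-2\,\frac{\ip F{M^2F}}{\|u\|_F^2}\,g+O(g^2),
\end{equation}
with a constant that depends on the point.

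Consider
$$M_*=\begin{pmatrix}x&b\\0&x\end{pmatrix}\oplus(y)\oplus I_{n-3},\qquad F_*=I-M_* .$$
For every polynomial $h$,
$$\ip{F_*}{h(M_*)}=2(1-x)h(x)-b^2h'(x)+(1-y)h(y).$$
So $F_*$ is orthogonal to $M_*$ and $M_*^2$ exactly when
$$b^2=2x(1-x)+y(1-y),\qquad y(1-y)(y-2x)=2x^2(1-x).$$
For small $x>0$, the implicit function theorem gives a solution with $y=1-2x^2+O(x^3)$ and $b^2=2x+O(x^2)$. At this point $g=0$ and
$$\ip{F_*}{M_*^2F_*}=O(x^2),\qquad\|v\|_F^2=2x+O(x^2),\qquad\ip v{M_*}=O(x),\qquad\|M_*\|_F\geqslant\tfrac12 .$$
Hence $\|u\|_F^2=2x+O(x^2)$, and the multiplier of $g$ in \eqref{mult} is $O(x)$. Fix $x$ so small that its modulus is less than $1/4$.

For all $M$ near $M_*$ with $\ip FM=0$, we now have $|g^+|\leqslant|g|/2$ and $\|M^+-M\|_F\leqslant\kappa|g|$, with some constant $\kappa$. The iteration is continuous near $M_*$ and fixes $M_*$. So, if $M_0$ is close enough to $M_*$, induction shows that every later iterate stays within $2\kappa|g(M_1)|$ of $M_1$, and hence away from $I$. Finally $\sigma(F_*)\subset\{1-x,1-y,0\}$, so $r(F_0)<1$ for $M_0$ near $M_*$.
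\end{proof}

\section{Conclusion and further research}\label{conclusion}

In exact arithmetic and for symmetric initial residuals, \textbf{SSHP2} and its analogues with any number $d\geqslant2$ of coefficients converge to the inverse outside a closed set of codimension one. This settles the almost global convergence problem of \cite{KKRP}. The codimension is exact, and for $d=2$ and $n\geqslant3$ the symmetry assumption cannot be removed. The following questions are not answered here.
\begin{itemize}
\item How many iterations does a typical initial approximation need before $\|F_k\|_F<1$? Theorem \ref{main} gives no bound.
\item Does almost global convergence persist under rounding errors, or with the tolerance that the implementation in \cite{KKRP} uses for nearly singular systems?
\item Do trapped orbits exist? We have only bounded the dimension of the set that they occupy. If there are none, condition \textbf{(c)} can be deleted from Theorem \ref{criterion}.
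\end{itemize}

\end{document}
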